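# Secure Distributed Estimation under False Data Injection on All Channels: When Is Channel Coding Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor network that estimates the state of a linear Gaussian process while a computationally unbounded attacker reads and rewrites every message. The attacker may also own a sensor and capture nodes. Some channels are encoded, meaning that their two ends share a secret key. We ask whether any protocol, with an arbitrarily small false alarm probability, can force every attack either to raise an alarm or to leave the time-averaged squared error bounded. When messages can cross the network within one sampling period, we give a necessary and sufficient condition in terms of partitions of the nodes. For an attacker with no sensor and no captured node, the condition takes a closed form and remains exact with one exchange per sample. One consequence is that coding is generically unnecessary. If the attacker has no sensor of its own and all measurement matrices are nonzero, then for almost every positive definite process noise covariance a network with no encoded channel tolerates exactly the same captured sets as a fully encoded one. Our protocol authenticates messages through the process noise seen by several sensors. Protocols with public linear messages cannot do this.

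## 1 Introduction

False data injection can drive the error of a state estimator to infinity while its residues look normal [2]. The established remedies depend on a secret: a coding matrix [3], a channel watermark [4], a moving target [5], or a private excitation of the plant [6]. A sensor network has no actuator, so its secret is a seed installed at both ends of a channel.

Huang, Polycarpou, Yang, Li and Tang [1] asked which channels need such a seed. They fix a consensus filter in which each node checks both its own estimate and its neighbors' estimates against its local measurement. They derive conditions for stealthy divergence and give a procedure for selecting channels to encode. They leave open which vulnerabilities are common to different distributed estimators, and how to treat attacks on the sensors. We answer these questions for all estimators and detectors at once. Our starting point is their second residue, which uses a local measurement as evidence about a neighbor's message.

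The closest earlier result is due to Maurer and Wolf [7] (see also [8]). Two parties observing a finite-alphabet memoryless source can authenticate messages unless the attacker can simulate one party's data to the other. We borrow their device of disclosing source symbols at positions that depend on the message. In control, the plant state has been used to establish a key against an eavesdropper who cannot observe it [9]. Keys have also been derived from a passive attacker's imperfect model knowledge [10], and correlation with trusted sensors has been used at a fusion center [11]. The view that an attacker on unauthenticated channels acts by splitting the parties into groups appears in computational cryptography [12].

These results do not determine when a network can be secured. Here the source has memory and may be unstable, and forgeries must be causal. The measurements must eventually be disclosed, because they are needed for estimation. Moreover, a group of sensors can withstand an attacker who defeats every pair of them (Section 5). Our contributions are the following.

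1) We give a partition condition that is necessary for securability, and also sufficient when messages can cross the network within a sampling period (**Theorem 1**). When it fails, one attack construction defeats every protocol with a small false alarm probability (**Theorem 2**).

2) We construct a protocol that attains the condition (**Theorem 3**). Its nominal average error is arbitrarily close to that of the centralized Kalman predictor with the same communication delay. With high probability, an excessive average error up to time $K$ is reported within $O(\log K)$ further steps.

3) For any communication speed, we determine which sets of encoded channels suffice against an attacker who, as in [1], observes only the channels (**Theorem 4**). Generically the empty set suffices, even with captured nodes, provided the uncaptured nodes are jointly detectable (**Theorem 5**).

Section 2 sets up the model. Section 3 treats attacks and Section 4 treats protection. Section 5 gives two examples and Section 6 concludes.

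*Notations:* For an index set $S$, $y_S$ and $C_S$ stack the corresponding $y_i$ and $C_i$. For a sequence $e$,
$$\|e\|_*^2=\sup_{K\ge0}\frac1{K+1}\sum_{k=0}^K\|e(k)\|^2,$$
and $e$ has *finite power* if $\|e\|_*<\infty$. Two probability laws are *equivalent* if they have the same null sets. The symbol $\preceq$ denotes the semidefinite order.

## 2 System Description

### 2.1 Process Model

The nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a directed graph $\mathcal G$. The process and the measurements are
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad i\in\{0\}\cup\mathcal V. \tag{1}$$
The vectors $x(0)\in\mathbb R^n$, $w(k)$ and $v_i(k)$ are independent, centered and Gaussian, with covariances $\Pi_0\succeq0$, $Q\succeq0$ and $R_i\succ0$. Sensor $0$ belongs to the attacker, and $C_0=0$ means that it has no sensor. We write $x^\circ$ and $y^\circ$ for the solution of (1) with $x(0)=0$. A set $S\subseteq\mathcal V$ is *detectable* if $(A,C_S)$ is.

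The following assumptions hold throughout. The first two are those of [1], and the third is weaker than its counterpart there.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** $(A,Q^{1/2})$ is stabilizable.

**Assumption 3.** $\mathcal V$ is detectable.

### 2.2 Distributed Estimator and Detector

Each sample is followed by $\nu\ge1$ synchronous communication rounds. Data sent at time $k$ can therefore reach every node by time $k+\delta$, where
$$\delta=\lceil (N-1)/\nu\rceil-1 .$$
Some channels are *encoded*. The two ends of an encoded channel share a key, which is an infinite sequence of fair bits independent of everything else.

A *protocol* specifies the messages of each node $i$, its estimate $\hat x_i(k)$, and when it raises an alarm. These may be any causal measurable functions of the node's measurements, received messages, keys and private randomness. This class contains the filter, the detectors and the coding scheme of [1]. The estimation error is $e_i=x-\hat x_i$.

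### 2.3 Attack Model

Let $\mathfrak B$ be a family of proper subsets of $\mathcal V$ with $\emptyset\in\mathfrak B$. Before time $0$ the attacker captures a set $B\in\mathfrak B$, unknown to the other nodes. It obtains the keys of $B$ and acts for those nodes. At time $k$ it observes $y_E(k)$, where $E=\{0\}\cup B$.

The attacker knows the model and the protocol and has unlimited computing power. In each round it first reads all messages and then replaces any of them, on encoded and unencoded channels alike. The information available to the attacker of [1] corresponds to $C_0=0$ and $\mathfrak B=\{\emptyset\}$.

Let $\tau$ be the first time at which an uncaptured node raises an alarm. As in [1], an alarm anywhere in the network counts as detection.

**Definition 1.** A protocol is *$\alpha$-secure* if

1) without attack, $\mathbb P(\tau<\infty)\le\alpha$;

2) without attack and under every attack, almost surely on $\{\tau=\infty\}$, $\|e_i\|_*<\infty$ for every uncaptured $i$.

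The network is *securable* if it has an $\alpha$-secure protocol for every $\alpha>0$.

### 2.4 Problems of Interest

1) Which networks are insecure whatever estimator and detector they use?

2) How can the remaining networks be protected, and at what cost in accuracy?

3) Which channels, if any, must be encoded?

## 3 Security Analysis

### 3.1 Isolable sets

For a finitely supported sequence $a=(a_i(k))_{i\in\mathcal V,\,k\ge0}$, let
$$\langle a,y\rangle_S=\sum_{i\in S}\sum_k a_i(k)^Ty_i(k),\qquad \langle a,y\rangle=\langle a,y\rangle_{\mathcal V}.$$
Following [13], we call $a$ a *parity check* if $\sum_{i,k}a_i(k)^TC_iA^k=0$. The residue $\langle a,y\rangle$ then does not depend on the initial state.

**Definition 2.** Fix $B\in\mathfrak B$, a nonempty $S\subseteq\mathcal V\setminus B$ and an integer $\delta\ge0$. Put $S^c=\mathcal V\setminus S$. A *$\delta$-witness* for $S$ is a parity check $a$ together with an integer $\kappa\ge0$ such that $a_j(k)=0$ for $j\in S^c$, $k>\kappa$, and
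$$\operatorname{Var}\big(\langle a,y^\circ\rangle_S\mid y^\circ_E(0),\dots,y^\circ_E(\kappa+\delta)\big)>\operatorname{Var}\langle a,y^\circ\rangle. \tag{2}$$
The set $S$ is *$\delta$-isolable* if it has no $\delta$-witness and no encoded channel, in either direction, joins it to $S^c\setminus B$.

In words, (2) says that at time $\kappa$ the nodes outside $S$ can predict some statistic of $S$ better than the attacker can $\delta$ steps later. Consider the following condition.

> $(\mathrm C_\delta)$ For every $B\in\mathfrak B$, every partition of $\mathcal V\setminus B$ into $\delta$-isolable sets has only detectable parts.

**Theorem 1.** *Under Assumptions 1–3, $(\mathrm C_0)$ is necessary for securability, and $(\mathrm C_\delta)$ with $\delta=\lceil(N-1)/\nu\rceil-1$ is sufficient. In particular, if $\nu\ge N-1$, the network is securable if and only if $(\mathrm C_0)$ holds.*

**Proof.** Necessity follows from Theorem 2 and sufficiency from Theorem 3. ∎

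### 3.2 Scenario I: arbitrary protocols

Call a deterministic sequence $d$ in $\mathbb R^n$ *admissible* if $\sum_k\|d(k+1)-Ad(k)\|^2<\infty$. The next lemma shows that an attacker who can pass each parity check separately can imitate the whole outside world of $S$, causally and forever.

**Lemma 1.** *(a) If $d$ is admissible, the laws of $y_{\mathcal V}+C_{\mathcal V}d$ and $y_{\mathcal V}$ are equivalent.*

*(b) If $S$ has no $0$-witness, there is a process $\tilde y_{S^c}$, generated causally from $y_E$ and independent randomness, such that the laws of $(y_S,\tilde y_{S^c})$ and $y_{\mathcal V}$ are equivalent.*

**Proof.** See Appendix A. ∎

**Theorem 2.** *Let Assumptions 1–3 hold and let $\nu$ be arbitrary. Suppose that, for some $B\in\mathfrak B$, a partition of $\mathcal V\setminus B$ into $0$-isolable sets has a part $S_*$ with an unobservable eigenvalue $\lambda$, $|\lambda|\ge1$. For every $\beta>0$ there is an $\alpha>0$ with the following property.*

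*Consider any protocol that, without attack, satisfies $\mathbb P(\tau<\infty)\le\alpha$ and has errors of finite power almost surely on $\{\tau=\infty\}$. There is an attack under which, with probability at least $1-\beta$, no alarm is ever raised and $\|e_i\|_*=\infty$ for all $i\in S_*$. If $|\lambda|>1$, then on that event also $\liminf_k\|e_i(k)\|^{1/k}\ge|\lambda|$.*

**Proof.** Choose $u\ne0$ with $Au=\lambda u$ and $C_{S_*}u=0$, taking $u$ real if $\lambda$ is real. Put
$$d(k)=\operatorname{Re}(\lambda^ku)\ \text{ if }|\lambda|>1,\qquad d(k)=k^{1/4}\operatorname{Re}(\lambda^ku)\ \text{ if }|\lambda|=1.$$
Then $d$ is admissible and $C_{S_*}d=0$. It has infinite power, because $\|\operatorname{Re}(\lambda^ku)\|\ge c|\lambda|^k$ for some $c>0$.

For each part $S$, let $\tilde Y^S=(y_S,\tilde y_{S^c})$ be given by Lemma 1(b). Let $g$ be an independent standard normal variable. Set $Y^{S_*}=\tilde Y^{S_*}+gC_{\mathcal V}d$, and $Y^S=\tilde Y^S$ for the other parts. The $S$-component of $Y^S$ is $y_S$, and the attacker can generate the remaining components. By Lemma 1, each $Y^S$ has a law equivalent to that of $y_{\mathcal V}$.

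For each part $S$, the attacker runs virtual copies of the nodes of $S^c$ on the measurements $Y^S_{S^c}$, with fresh private randomness. It connects the real nodes of $S$ to these copies and leaves the channels inside $S$ untouched. Encoded channels inside $S^c$ get fresh keys. An encoded channel between $S$ and $S^c$ ends in $B$, so the attacker knows its true key.

Thus $S$ and its virtual partners perform an unattacked run of the protocol with input $Y^S$. The law of the inputs of this run has a density with respect to the nominal law, and this density does not depend on the protocol. For small $\alpha$, every event of nominal probability at most $\alpha$ therefore has probability at most $\beta/N$ in each run. With probability at least $1-\beta$, no run ever raises an alarm.

Let $\mathcal K$ be the centralized steady-state Kalman predictor, viewed as a stable linear map on measurement sequences. Then $x-\mathcal Ky_{\mathcal V}$ has finite power almost surely. Hence, in a nominal run without alarm, so does $\mathcal Ky_{\mathcal V}-\hat x_i$. This statement involves only the inputs of the run, so it also holds almost surely for the input $Y^{S_*}$. For $i\in S_*$ write
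$$e_i=\big(x-\mathcal K\tilde Y^{S_*}-g\,d'\big)+\big(\mathcal KY^{S_*}-\hat x_i\big),\qquad d'=\mathcal KC_{\mathcal V}d. \tag{3}$$
If no run raises an alarm, the second term has finite power.

The difference $d-d'$ is the state of a stable system driven by $d(k+1)-Ad(k)$. It is bounded, so $d'$ has infinite power. Given $x$ and $\tilde Y^{S_*}$, the first term of (3) can thus have finite power for at most one value of $g$. Hence $\|e_i\|_*=\infty$.

Finally let $|\lambda|>1$. For large $k$, the first term of (3) has norm below $\|d'(k)\|/k^2$ with probability at most $1/k^2$. By the Borel–Cantelli lemma this happens only finitely often. The second term is $O(\sqrt k)$, which gives the growth rate. ∎

### 3.3 Scenario II: protocols with linear messages

**Corollary 1.** *Suppose that every message is a linear function, with public deterministic coefficients, of the sender's measurements and received messages. Within this class of protocols, with arbitrary detectors, the conclusion of Theorem 2 holds for $S_*=\{i\}$ whenever $(A,C_i)$ is undetectable.*

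**Proof.** Choose $d$ as above with $C_id=0$. Let $\mu$ be the deterministic messages produced by the input $C_{\mathcal V}d$. The attacker adds $g\mu$ on the channels entering $i$ and subtracts $g\mu$ on the channels leaving $i$. By induction on the rounds, node $i$ sees an unattacked run with input $y_{\mathcal V}+gC_{\mathcal V}d$, and the other nodes see one with input $y_{\mathcal V}$. The rest of the proof of Theorem 2 applies. ∎

This is the mechanism behind the attacks of [2] and [1, Theorem 3]. It works however strongly the sensors are correlated. The next section shows that nonlinear messages can remove it.

## 4 Protection Strategy

### 4.1 Residue tests

For each pair $(B,S)$ such that $S$ is not $\delta$-isolable, fix one *test*. Applied at time $t$, a test has a residue $r_S+r_{S^c}$ of one of two kinds.

- For a $\delta$-witness $(a,\kappa)$, let $r_S=\langle a,y(t+\cdot)\rangle_S$ and $r_{S^c}=\langle a,y(t+\cdot)\rangle_{S^c}$. All samples are rounded to a grid of mesh $\Delta$.
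- For an encoded channel between $S$ and $S^c\setminus B$, let $r_S$ be bit $t$ of its key, let $r_{S^c}$ be minus that bit, and let $\kappa=0$.

The *score* of a residue $r$ is $f(r)=\min(|r|,1)$. Let $\mathcal F_t$ be generated by $x(0)$, all noises and key bits with index below $t$, the keys of $B$, and all private randomness, including the attacker's.

**Lemma 2.** *There are $\gamma\in(0,1)$ and a threshold $\vartheta$ for each test such that, for all small $\Delta$ and all $t$,*
$$\mathbb E[f(r_S+r_{S^c})\mid\mathcal F_t]\le\vartheta-\gamma,\qquad \mathbb E[f(r_S+\tilde r)\mid\mathcal F_t]\ge\vartheta+2\gamma$$
*whenever $\tilde r$ is determined by $\mathcal F_t$ and $y_E(t),\dots,y_E(t+\kappa+\delta)$.*

**Proof.** For a key test, the two expectations are $0$ and at least $1/2$.

For a witness, first ignore rounding, and let $\sigma_1^2>\sigma_0^2$ be the two sides of (2). Given $\mathcal F_t$, the sequence $y(t+\cdot)$ is a known free response plus a fresh copy of $y^\circ$. The true residue is therefore $\mathcal N(0,\sigma_0^2)$. Given also the attacker's samples, $r_S+\tilde r$ is Gaussian with variance $\sigma_1^2$ and some mean.

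A nonzero mean can only lower the probability of a symmetric interval. So the second expectation is at least $\mathbb Ef(\sigma_1g)$, which exceeds $\mathbb Ef(\sigma_0g)$ for standard normal $g$. Rounding changes each score by $O(\Delta)$. There are finitely many tests, and we take $\gamma$ to be one fifth of the smallest gap. ∎

### 4.2 Protection strategy based on withheld measurements

The attacker could pass a test by forwarding the true value of $r_{S^c}$. To prevent this, a node discloses samples early only at times determined by everything it has received so far. Nodes that have been told different things then speak at different times.

At each time step the nodes start a *flood*. Every node sends an item, possibly blank, to all the others along fixed shortest paths. After $\delta$ steps each node holds a list of $N$ items. Its own entry is correct, while the others may be forged. Items are bit strings of scheduled length, and missing or malformed items are read as zeros.

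A rounded sample $y_i(k)$ is written with $c_0(k+1)$ bits, and a node whose sample does not fit raises an alarm. Since $\mathbb E\|y_i(k)\|$ grows at most exponentially, we can choose $c_0$ so that the probability of any overflow is at most $\alpha/4$.

Let $J\ge1$ bound the number of tests. Choose $L$ larger than every $\kappa+\delta$ and every time in the support of a chosen witness. Let $T\ge1$ be an integer, and choose an integer $q$ with $q^{\gamma/N}\ge4$. For every $G$ there is a code of $2^G$ words in $\{1,\dots,q\}^G$ in which two distinct words agree in at most $\gamma G/N$ positions. Indeed, in a greedy construction each chosen word excludes at most $2^Gq^{G-\gamma G/N}$ words.

Time is divided into epochs $[t_m,t_{m+1})$ with $t_0=0$. The *record* $\rho_i^m$ is the concatenation of node $i$'s lists from all floods started before $t_m$. Its length $b_m$ is deterministic. Put $\epsilon_m=\alpha/(16(m+1)^2)$, so that $\sum_m\epsilon_m<\alpha/8$. Let $p_m$ be the least prime that is at least $N^2(b_m+1)/\epsilon_m$. Let $G_m$ be the least integer with
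$$2^{G_m}\ge p_m^{2N},\qquad NJe^{-2\gamma^2G_m}\le\epsilon_m,$$
and set $t_{m+1}=t_m+2\delta+1+JG_mq(L+T)$.

**Algorithm 1** (node $i$, epoch $m$; the node keeps running after an alarm).

1. *Fingerprint.* At time $t_m+\delta$, when all records $\rho^m_j$ are complete, draw a uniform challenge from the field $\mathbb F_{p_m}$ and flood it. Let $c_{i1},\dots,c_{iN}$ be the resulting list. Read $\rho_i^m$ as the coefficients of a polynomial and form
$$\phi_i=\big(c_{ij},\ \rho_i^m(c_{ij})\big)_{j=1}^N .$$
Map $\phi_i$ to a codeword $W_i$ of length $G_m$ by a fixed public injection.

2. *Slots.* From time $t_m+2\delta+1$, the epoch consists of slots of $L+T$ steps. There is one slot for each triple (test, $h$, $s$) with $1\le h\le G_m$ and $1\le s\le q$, in lexicographic order. Node $i$ is *active* in the slot if $W_i(h)=s$.

3. *Disclosure.* Consider a slot that starts at $t$ and belongs to a test for $S$. Withhold the samples at times $t,\dots,t+L-1$. If $i$ is active and $i\notin S$, flood at time $t+\kappa$ the samples from $t$ to $t+\kappa$ and bit $t$ of each key (the *early flood*). At time $t+L$, flood all withheld samples and bit $t$ of each key (the *late flood*). At every time outside the withholding periods, flood the current sample.

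4. *Residue detector.* For each test, compute the score in each of the $G_m$ slots in which $i$ is active. Take $r_{S^c}$ from the early flood and $r_S$ from the late flood. Raise an alarm if the average score exceeds $\vartheta$.

5. *Estimator.* For each detectable $S$, run the steady-state Kalman predictor of $(A,C_S)$ on the received samples of $S$, ignoring early floods. At time $k$, use the samples with index below $k-\delta$ that have been delivered, and extrapolate to time $k$ by a power of $A$. Call the result $\hat x_i^S(k)$. Output $\hat x_i=\hat x_i^{\mathcal V}$.

6. *Distance detector.* Raise an alarm at time $K$ if $\sum_{k\le K}\|\hat x_i^{\mathcal V}(k)-\hat x_i^S(k)\|^2>4b^2(K+1)$ for some detectable $S$.

It remains to choose $b$. Let $\bar e^S$ be the error of the predictor in Step 5 when it is fed the true rounded samples, and let $M=\max_S\|\bar e^S\|_*$. The predictors are stable and extrapolate over at most $L+\delta$ steps. The law of large numbers thus gives $M<\infty$ almost surely. No attack affects $M$. Choose $b$ with $\mathbb P(M>b)\le\alpha/4$.

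Let $P_\delta$ be the steady-state error covariance of the centralized Kalman predictor of $x(k)$ from the samples before time $k-\delta$.

**Theorem 3.** *Let Assumptions 1–3 and $(\mathrm C_\delta)$ hold, and let $\alpha\in(0,1)$ and $\theta>0$. For small $\Delta$ and large $T$, Algorithm 1 is $\alpha$-secure and has the following properties.*

*1) Without attack, every node satisfies*
$$\limsup_{K\to\infty}\frac1{K+1}\sum_{k\le K}\mathbb E\big[\|e_i(k)\|^2\mathbf 1_{\{\tau>k\}}\big]\le\operatorname{tr}P_\delta+\theta .$$

*2) There is a constant $D$ such that under any attack, with probability at least $1-\alpha$, for all $K$ and all uncaptured $i$,*
$$\tau>K+D\log(K+2)\ \Longrightarrow\ \sum_{k\le K}\|e_i(k)\|^2\le9b^2(K+1).$$

**Proof.** *No attack.* All lists coincide, so all nodes are active in the same slots. In the absence of overflow, all scores are computed from true data. By Lemma 2 and the Azuma–Hoeffding inequality, the true scores exceed a threshold in epoch $m$ with probability at most $\epsilon_m$. Step 6 fires on true data only if $M>b$. The total false alarm probability is therefore below $\alpha$.

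On $\{\tau>k\}$ we have $e_i(k)=\bar e^{\mathcal V}(k)$. When no required sample is being withheld, the second moment of this error is asymptotically at most $\operatorname{tr}P_\delta+O(\Delta)$. The other times have density at most $L/(L+T)$, and there the second moment is bounded independently of $T$. This proves 1).

*Bad epochs.* Fix an attack with captured set $B$. For a test of a pair $(B,S)$ and a node $i\in S$, define the *ideal score* in a slot by using the true $r_S$ together with the value of $r_{S^c}$ computed from $i$'s list. Call epoch $m$ *bad* if one of the following occurs.

(i) Two uncaptured nodes have different records $\rho^m$ but equal fingerprints.

(ii) For some test $(B,S)$ and some $i\in S$, the fingerprint $\phi_i$ differs from that of every uncaptured node outside $S$, yet the average ideal score over $i$'s active slots is at most $\vartheta$.

If $\phi_i=\phi_j$ and $\rho_i^m\ne\rho_j^m$, then $i$'s own challenge is a root of the nonzero polynomial $\rho_i^m-\rho_j^m$. That challenge is drawn after the records are fixed. Hence (i) has probability at most $N^2b_m/p_m\le\epsilon_m$.

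For (ii), fix the test and $i$, and condition on $\mathcal F_{t_m+2\delta+1}$, which determines all fingerprints. Suppose $\phi_i$ differs as stated. By the choice of the code, in all but at most $\gamma G_m$ of $i$'s active slots no uncaptured node outside $S$ is active.

Consider such a slot, starting at $t$. Uncaptured nodes originate only blank items at times $t,\dots,t+L-1$. Node $i$'s list for the early flood is complete at time $t+\kappa+\delta<t+L$. That list is therefore determined by $\mathcal F_t$ and $y_E(t),\dots,y_E(t+\kappa+\delta)$, and Lemma 2 applies. Since $\vartheta+2\gamma\le1$, the conditional means of the ideal scores sum to at least
$$(1-\gamma)G_m(\vartheta+2\gamma)\ge(\vartheta+\gamma)G_m .$$
The Azuma–Hoeffding inequality and a union bound show that (ii) has probability at most $NJe^{-2\gamma^2G_m}\le\epsilon_m$.

*A stable partition.* Suppose that none of the epochs $m,\dots,m+N-1$ is bad and that $\tau>t_{m+N}+\delta$. For each $l$, partition $\mathcal V\setminus B$ by equality of the records $\rho^l$. Records only grow, so these partitions refine as $l$ increases. They can refine strictly at most $N-1$ times. Hence the partitions for $l$ and $l+1$ coincide for some $l\in\{m,\dots,m+N-1\}$.

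Let $S$ be one of their parts. Its members have the same record $\rho^{l+1}$, and each member holds its own items correctly. So all entries from $S$ in this common record are true. In particular, for a test of $(B,S)$, the actual scores of these nodes in epoch $l$ equal their ideal scores.

Since (i) does not occur, the fingerprints in $S$ differ from those of all other uncaptured nodes. If $S$ were not $\delta$-isolable, its test would raise an alarm, because (ii) does not occur. Thus every part is $\delta$-isolable, and by $(\mathrm C_\delta)$ every part is detectable.

Each uncaptured $i$ therefore belongs to a detectable set $S$ with $x-\hat x_i^S=\bar e^S$ before time $t_m$. Step 6 has not fired, so
$$\sum_{k\le K}\|e_i(k)\|^2\le(M+2b)^2(K+1)\qquad\text{for all }K<t_m. \tag{4}$$

*Conclusion.* By the Borel–Cantelli lemma, only finitely many epochs are bad. On $\{\tau=\infty\}$, (4) then holds for all large $m$, which proves $\alpha$-security.

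With probability at least $1-\alpha$, no epoch is bad and $M\le b$. A flood at time $k$ contributes $O(k+1)$ bits apart from challenges, and the number of bits in a challenge is at most the length of its epoch. Hence $b_m=O((t_m+1)^2)$ and $t_{m+1}-t_m=O(\log(t_m+2))$. Applying (4) to the first $m$ with $t_m>K$ proves 2). ∎

### 4.3 Allocation of encoded channels

We now make the condition explicit. For $z$ on the unit circle and not an eigenvalue of $A$, let
$$\Phi_{ij}(z)=C_i(zI-A)^{-1}Q(\bar zI-A^T)^{-1}C_j^T+\mathbf 1_{\{i=j\}}R_i .$$
For index sets $S$ and $U$, put $\Phi_{S|U}=\Phi_{SS}-\Phi_{SU}\Phi_{UU}^{-1}\Phi_{US}$, with $\Phi_{S|\emptyset}=\Phi_{SS}$.

**Lemma 3.** *If $\Phi_{S|E}(z)\not\preceq\Phi_{S|S^c}(z)$ for one such $z$, then $S$ has a $\delta$-witness for every $\delta$.*

**Proof.** See Appendix B. ∎

An advantage over the attacker at a single frequency is therefore enough. Say that $S$ and $S^c$ *share a mode* if some left eigenvector of $A$, with eigenvalue of modulus at least one, lies in the complex row spaces of the observability matrices of both $(A,C_S)$ and $(A,C_{S^c})$.

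**Lemma 4.** *Let $C_0=0$, $B=\emptyset$ and $\emptyset\ne S\ne\mathcal V$. For every $\delta$, the set $S$ has a $\delta$-witness if and only if $\Phi_{SS^c}\not\equiv0$ or $S$ and $S^c$ share a mode.*

**Proof.** See Appendix C. ∎

**Theorem 4.** *Let Assumptions 1–3 hold with $C_0=0$, $\mathfrak B=\{\emptyset\}$ and any $\nu\ge1$. The network is securable if and only if every nonempty undetectable set $S$ satisfies at least one of the following:*

*1) an encoded channel joins $S$ and $S^c$;*

*2) $\Phi_{ij}\not\equiv0$ for some $i\in S$ and $j\in S^c$;*

*3) $S$ and $S^c$ share a mode.*

**Proof.** An undetectable set is proper by Assumption 3. By Lemma 4, for every $\delta$, a proper nonempty set is $\delta$-isolable exactly when 1)–3) all fail. This property is symmetric in $S$ and $S^c$. If an undetectable $S$ has it, the partition $\{S,S^c\}$ violates $(\mathrm C_0)$. Otherwise $(\mathrm C_\delta)$ holds. Theorem 1 gives the claim. ∎

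**Theorem 5.** *Let Assumptions 1 and 3 hold with $C_0=0$ and $C_i\ne0$ for all $i\in\mathcal V$. For Lebesgue almost every $Q\succ0$, the following are equivalent for every $\mathfrak B$ and every $\nu\ge1$:*

*1) the network is securable with no encoded channel;*

*2) the network is securable with all channels encoded;*

*3) $\mathcal V\setminus B$ is detectable for every $B\in\mathfrak B$.*

**Proof.** Clearly 1) implies 2).

For $S=\mathcal V\setminus B$ we have $S^c=B$. The term $\langle a,y^\circ\rangle_{S^c}$ is then a function of the conditioning variables in (2), so (2) cannot hold. Thus $\mathcal V\setminus B$ is $0$-isolable whichever channels are encoded, and 2) implies 3) by Theorem 1.

Now fix $z$ on the unit circle and outside the spectrum of $A$. For $B\subset\mathcal V$ and distinct $i,j\in\mathcal V\setminus B$, the matrix
$$\Psi_{ij}=\Phi_{ij}-\Phi_{iB}\Phi_{BB}^{-1}\Phi_{Bj}$$
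is a rational function of $Q$ whose linear term at $Q=0$ is $\Phi_{ij}$. Some entry of $\Phi_{ij}$ has the form $u_1^TQu_2$ with nonzero complex vectors $u_1,u_2$. At $Q=\xi\xi^T$ this entry equals $(u_1^T\xi)(u_2^T\xi)$, which is not identically zero. So for almost every $Q$, all of the finitely many matrices $\Psi_{ij}$ are nonzero.

Fix such a $Q$. Let $S$ be a proper nonempty subset of $\mathcal V\setminus B$, and put $U=S^c\setminus B$. Since $C_0=0$,
$$\Phi_{S|E}-\Phi_{S|S^c}=\Psi_{SU}\,\Phi_{U|B}^{-1}\,\Psi_{SU}^* .$$
This matrix is positive semidefinite and nonzero, so by Lemma 3 the set $S$ is not $\delta$-isolable. The only partition left in $(\mathrm C_\delta)$ is $\{\mathcal V\setminus B\}$. Hence 3) implies 1). ∎

## 5 Examples

**Example 1.** The double inverted pendulum in [1] has $n=6$, $Q=0.01I$ and thirty randomly generated $5\times6$ measurement matrices. The procedure of [1] encodes three channels to protect the consensus filter.

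For measurement matrices of full rank, Sylvester's inequality gives $\operatorname{rank}\Phi_{ij}\ge4$ for all $i\ne j$. By Theorem 4, this network is securable with no encoded channel and one exchange per sample. Sensor 2 of that example is undetectable, so by Corollary 1 no protocol with public linear messages achieves this.

**Example 2.** Let $A=\operatorname{diag}(2,1/2)$ and $Q=I$. Node 1 measures both coordinates and the other nodes measure only the second, all with identity noise covariance. The attacker measures the second coordinate with noise variance $R_0$. No channel is encoded and $\mathfrak B=\{\emptyset\}$. We claim that, for every $\nu$,
$$\text{the network is securable}\iff R_0>1/\lceil N/2\rceil .$$

Let $S$ be proper and nonempty, and put $s=|S^c|$. The two coordinates are independent. Let $\varphi$ be the spectral density of the second. The blocks of $\Phi_{S|E}$ and $\Phi_{S|S^c}$ for that coordinate are
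$$I+\frac{\mathbf 1\mathbf 1^T}{\varphi^{-1}+R_0^{-1}}\qquad\text{and}\qquad I+\frac{\mathbf 1\mathbf 1^T}{\varphi^{-1}+s}.$$
If $R_0>1/s$, Lemma 3 gives a $\delta$-witness for every $\delta$.

If $R_0\le1/s$, the attacker outputs $y_0\mathbf 1$ plus independent noise of covariance $I-R_0\mathbf 1\mathbf 1^T$. When $1\notin S$, it also outputs an independent copy of the measurement of the first coordinate. This reproduces the law of $y^\circ_{\mathcal V}$ causally, so $S$ has no $0$-witness.

Every nontrivial partition has an undetectable part and a part with $s\ge\lceil N/2\rceil$. A bisection has $s\le\lceil N/2\rceil$ for both parts. Theorem 1 now gives the claim.

With $N=30$, an attacker with $R_0\le1$ can imitate any single node to any other, so the two-party criterion of [7] offers no protection. The network is nevertheless securable for all $R_0>1/15$.

## 6 Conclusion

For linear Gaussian processes, we have characterized the sensor networks that some protocol can secure against an attacker on all channels. The characterization is exact when messages can cross the network within a sampling period, and at every communication speed in the settings of Theorems 4 and 5. Against an attacker who observes only the channels, keys are needed only across cuts that the plant itself does not couple.

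The guarantee concerns the time-averaged error and allows a logarithmic detection delay. It is not a bound on the mean-square error at each instant under attack. Algorithm 1 also assumes an exact model and synchronous rounds, its messages grow linearly in time, and it may run exponentially many tests and predictors. Lighter protocols remain to be found, as do a finite test for $(\mathrm C_0)$ with a general attacker's sensor and the exact condition for slow communication in that case.

## Appendix

### A Proof of Lemma 1

We use three classical results.

- *Cameron–Martin* [16]. Translating an i.i.d. standard normal sequence by an element of $\ell^2$ gives an equivalent law.
- *Feldman–Hájek* [16]. Suppose a centered Gaussian sequence has as its covariance a bounded injective operator $\Lambda$ on $\ell^2$, with $\Lambda-I$ Hilbert–Schmidt. Then its law is equivalent to the i.i.d. standard normal law.
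- *Parrott* [14]. If the first row and the first column of a $2\times2$ matrix of Hilbert space operators are contractions, the remaining entry can be chosen so that the whole matrix is a contraction.

The repeated use of Parrott's theorem below is the usual route to Arveson's distance formula [15].

*Part (a).* Write $(y_0^\circ,y^\circ_{\mathcal V})=\Gamma\mathbf n$, where $\mathbf n$ is the i.i.d. standard normal sequence that generates the noises. Choose $F$ with $A+Q^{1/2}F$ stable. For admissible $d$, define
$$s(0)=-d(0),\qquad s(k+1)=(A+Q^{1/2}F)s(k)-\big(d(k+1)-Ad(k)\big).$$
Then $s\in\ell^2$. The sequence $\xi=d+s$ satisfies $\xi(0)=0$ and $\xi(k+1)=A\xi(k)+Q^{1/2}Fs(k)$. Since $C_id=C_i\xi-C_is$ and $R_i\succ0$,
$$(C_0d,\,C_{\mathcal V}d)=\Gamma\eta\qquad\text{for some }\eta\in\ell^2. \tag{5}$$
By Cameron–Martin, translation by this sequence preserves the null sets of $y^\circ$.

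Taking $d(k)=A^kx(0)$ and averaging over $x(0)$ shows that $(y_0,y_{\mathcal V})$ and $(y_0^\circ,y^\circ_{\mathcal V})$ have equivalent laws. Part (a) follows. Equivalence is preserved by measurable maps, so it suffices to prove (b) for $x(0)=0$.

*Part (b), Step 1: matching all parity checks.* Let $\mathcal P$ be the space of parity checks, normed by $|a|^2=\operatorname{Var}\langle a,y^\circ\rangle$. For $k\ge-1$, let $\mathcal P_k$ consist of those $a\in\mathcal P$ whose $S^c$-part vanishes after time $k$. Let $\mathcal H$ be the Hilbert space spanned by $\mathbf n$. Let $U_k\subset\mathcal H$ be spanned by the coordinates of $y_E^\circ(0),\dots,y_E^\circ(k)$, with $U_{-1}=\{0\}$, and let $\Pi_k^\perp$ be the projection onto $U_k^\perp$.

Define $Xa=\langle a,y^\circ\rangle_S$. The absence of a $0$-witness says that $\Pi_k^\perp X$ is a contraction on $\mathcal P_k$ for every $k\ge0$.

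We construct a contraction $Z:\mathcal P\to\mathcal H$ with $(Z-X)\mathcal P_k\subseteq U_k$ for all $k$. On $\mathcal P_{-1}$ put $Z=X$, which is an isometry. Suppose $Z$ is defined on $\mathcal P_{k-1}$. Split the completion of $\mathcal P_k$ into the closure of $\mathcal P_{k-1}$ and its orthogonal complement, and split $\mathcal H=U_k^\perp\oplus U_k$. Take $Z|_{\mathcal P_{k-1}}$ as the first column and $\Pi_k^\perp X|_{\mathcal P_k}$ as the first row. Both are contractions, and they agree in their common entry because $U_{k-1}\subseteq U_k$. Parrott's theorem extends $Z$ to $\mathcal P_k$ as required.

The map $H=Z-X$ and the nonnegative quadratic form $\Omega(a)=|a|^2-\operatorname{Var}(Za)$ both vanish on $\mathcal P_{-1}$. They therefore depend only on $a_{S^c}$, and we regard them as defined on $\mathcal D=\{a_{S^c}:a\in\mathcal P\}$. Let $\omega$ be an independent centered Gaussian process, linear on $\mathcal D$, with variance $\Omega$.

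Let $F_k$ be the space of $S^c$-indexed sequences supported on $[0,k]$. There is a linear projection $\pi$ from $\bigcup_kF_k$ onto $\mathcal D$ with $\pi F_k\subseteq F_k$. To obtain it, extend a basis of $F_{k-1}$ by vectors of $\mathcal D\cap F_k$ as far as possible. Then complete it to a basis of $F_k$ by vectors that $\pi$ sends to zero.

Define $\tilde y_{S^c}$ by
$$\langle c,\tilde y\rangle_{S^c}=H(\pi c)+\omega(\pi c)\qquad\text{for all finitely supported }c .$$
It is causal in $y_E^\circ$, since $H(\pi F_k)\subseteq U_k$. With $\tilde Y=(y_S^\circ,\tilde y_{S^c})$, every $a\in\mathcal P$ satisfies $\langle a,\tilde Y\rangle=Za+\omega(a_{S^c})$. Hence
$$\operatorname{Var}\langle a,\tilde Y\rangle=\operatorname{Var}\langle a,y^\circ\rangle\qquad\text{for all }a\in\mathcal P. \tag{6}$$

*Step 2: the covariances differ by finite rank.* Let $W$ be the invertible lower triangular matrix given by Gram–Schmidt orthonormalization, so that $Wy^\circ_{\mathcal V}$ is i.i.d. standard normal. The map from $\mathbf n$ to $Wy^\circ_{\mathcal V}$ has orthonormal rows. By (5) and Bessel's inequality, $W$ maps the free responses $(C_{\mathcal V}A^k\zeta)_{k\ge0}$, $\zeta\in\mathbb R^n$, onto a finite-dimensional subspace $\mathcal L\subset\ell^2$.

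For finitely supported $l$, put $\mathfrak q(l)=\operatorname{Var}(l^TW\tilde Y)$. If $l\perp\mathcal L$, then $W^Tl$ is a parity check, so (6) gives $\mathfrak q(l)=\|l\|^2$.

Choose a basis $(f_j)$ of $\mathcal L$ and finitely supported vectors $(l_j)$ biorthogonal to it. The map $l\mapsto l-\sum_j(f_j^Tl)\,l_j$ is a bounded projection onto $\mathcal L^\perp$ that preserves finite support. It follows that $\mathfrak q$ extends to a bounded form on $\ell^2$ that equals $\|l\|^2$ on $\mathcal L^\perp$. The covariance of $W\tilde Y$ is thus the identity plus an operator of finite rank.

*Step 3: removing degeneracy.* Let $\mathcal M\subseteq\ell^2$ be the closed span of the rows of $W^{-1}$ that correspond to coordinates of $y_S^\circ$. If $l$ is a finite combination of these rows, then $l^TW\tilde Y=l^TWy^\circ_{\mathcal V}$. By continuity, $\mathfrak q(l)=\|l\|^2$ on $\mathcal M$.

Let $(h_j)$ be an orthonormal basis of $\mathcal M^\perp$, and let $g_j$ be new independent standard normal variables. Add $W^{-1}\sum_j2^{-j}g_jh_j$ to $\tilde Y$. This changes only the $S^c$-components, so the attacker can do it.

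The covariance of $W\tilde Y$ now has the quadratic form $\mathfrak q(l)+\sum_j4^{-j}(h_j^Tl)^2$, so it is the identity plus a trace class operator. If the form vanishes at $l$, then $l\in\mathcal M$ and $\|l\|^2=\mathfrak q(l)=0$. The covariance is therefore injective, and Feldman–Hájek completes the proof. ∎

### B Proof of Lemma 3

Let $\chi(z)=\sum_l\chi_lz^l$ be the characteristic polynomial of $A$, and put $u_i(k)=\sum_l\chi_l\,y^\circ_i(k+l)$. By Cayley–Hamilton, $u$ is a finite moving average of the noises. Every finite linear combination of the $u_{\mathcal V}(k)$, $k\ge0$, is the residue of a parity check. Extend the noises to negative times. Then $u$ is stationary, with bounded spectral density $|\chi|^2\Phi$.

By hypothesis and continuity, there is a bounded row function $\psi_S$, supported on two small conjugate arcs, with $\psi_S(\bar z)=\overline{\psi_S(z)}$ and $\psi_S(\Phi_{S|E}-\Phi_{S|S^c})\psi_S^*>0$ on the arcs. Put $\psi_{S^c}=-\psi_S\Phi_{SS^c}\Phi_{S^cS^c}^{-1}$ and $\psi=(\psi_S,\psi_{S^c})$. Then
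$$\int|\chi|^2\,\psi\,\Phi_{\mathcal V\mathcal V}\,\psi^*=\int|\chi|^2\,\psi_S\Phi_{S|S^c}\psi_S^*<\int|\chi|^2\,\psi_S\Phi_{S|E}\psi_S^* .$$
The two outer integrals are continuous in $\psi\in L^2$. Their strict inequality therefore survives when $\psi$ is replaced by a nearby trigonometric polynomial with real coefficients. This gives finite linear combinations $\xi$ of the samples of $u_S$ and $\xi'$ of the samples of $u_{S^c}$ such that
$$\operatorname{Var}(\xi+\xi')<\operatorname{Var}\big(\xi\mid u_E(k),\,k\in\mathbb Z\big). \tag{7}$$

Shift $\xi$ and $\xi'$ forward by $t$ steps. Neither side of (7) changes. The error in estimating the shifted $\xi$ from $u_E$ is the shift of a fixed square-summable combination of white noises. It thus tends weakly to zero as $t\to\infty$. Consequently, conditioning also on the finitely many variables $y_E^\circ(0),\dots,y_E^\circ(n-1)$ lowers the right side of (7) by only $o(1)$.

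These variables and $u_E$ determine the whole sequence $y^\circ_E$. For large $t$, the shifted $\xi+\xi'$ therefore satisfies (2) for every $\delta$. ∎

### C Proof of Lemma 4

Since $y_0$ is independent of $y_{\mathcal V}$, the conditioning in (2) has no effect. If $\Phi_{SS^c}\not\equiv0$, then $\Phi_{S|E}=\Phi_{SS}\not\preceq\Phi_{S|S^c}$ at some $z$, and Lemma 3 applies.

Suppose that $S$ and $S^c$ share a left eigenvector $p$ with eigenvalue $\lambda$, $|\lambda|\ge1$. Assumption 2 gives $pQp^*>0$, so
$$\mathbb E|p\,x^\circ(t)|^2=pQp^*\sum_{l<t}|\lambda|^{2l}\to\infty .$$
Let $\beta^T$ be the real or the imaginary part of $p$, chosen so that $\operatorname{Var}(\beta^Tx^\circ(t))$ is unbounded. It lies in both row spaces, so there is a finitely supported $a$ with
$$\sum_l a_S(l)^TC_SA^l=\beta^T=-\sum_l a_{S^c}(l)^TC_{S^c}A^l. \tag{8}$$
The shift of $a$ by $t$ steps is a parity check whose residue has a variance independent of $t$. Its $S$-part has variance at least $\operatorname{Var}(\beta^Tx^\circ(t))$. Some shift is therefore a witness.

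Conversely, suppose that $\Phi_{SS^c}\equiv0$ and that no mode is shared. Let $a$ be any parity check and define $\beta$ by (8). Then $\beta^T$ lies in the intersection of the two row spaces. This intersection is invariant under right multiplication by $A$ and contains no eigenvector with $|\lambda|\ge1$. Hence $\beta^TA^l$ decays geometrically. Extend $w$ to negative times and put
$$\zeta=\sum_{l\ge0}\beta^TA^lw(-1-l),\qquad \xi=\langle a,y^\circ\rangle_S+\zeta,\qquad \xi'=\langle a,y^\circ\rangle_{S^c}-\zeta .$$
We use the identity
$$z^l(zI-A)^{-1}=A^l(zI-A)^{-1}+\sum_{j<l}z^jA^{l-1-j}.$$
It shows that the frequency response from $w$ to $\xi$ is $\sum_lz^la_S(l)^TC_S(zI-A)^{-1}$. The same holds for $\xi'$ with $S^c$ in place of $S$. The measurement noises in $\xi$ and $\xi'$ are independent, so $\Phi_{SS^c}\equiv0$ gives $\mathbb E[\xi\xi']=0$. Since $\zeta$ is independent of $y^\circ$,
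$$\operatorname{Var}\langle a,y^\circ\rangle=\operatorname{Var}\xi+\operatorname{Var}\xi'\ge\operatorname{Var}\xi\ge\operatorname{Var}\langle a,y^\circ\rangle_S .$$
Thus $a$ is not a witness. ∎
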